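# The Temperature of the Quotient Bayesian Learning Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quotient Bayesian Learning Rule fits a Student-$t$ posterior by horizontally projected natural-gradient steps in the Normal–Wishart family. We ask which distribution it returns when the sample size $N$ is large, and answer for its small-step limit, in every fixed dimension, for a class of models that includes linear and logistic regression. The projection turns the temperature of the posterior into a dynamical variable, set by the holonomy of the optimization path. Started at the prior, the rule first approaches the exact posterior in total variation. It leaves at time $\frac12\log\log N$ and converges to a distribution whose covariance is too large by a factor of order $(\log N)^{1/4}$ and whose shape does not depend on the Fisher information. Reaching the same objective through $J$ warm-started stages changes the exponent to $1-(3/4)^J$. Freezing the degrees of freedom makes the inflation polynomial, and removing the projection does not repair the shape.

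## 1 Introduction

In a regular model with many observations, the posterior is nearly Gaussian and the prior no longer affects its covariance. An approximate inference method should reproduce this Bernstein–von Mises behaviour when its variational family is rich enough. The full-covariance Student-$t$ family is rich enough, since every Gaussian lies in its closure.

The Bayesian Learning Rule (BLR) of Khan and Rue [2023] fits exponential-family posteriors by natural gradients. Lukashchuk et al. [2025] extend it to marginals of exponential families. Their Quotient Bayesian Learning Rule (QBLR) takes the natural gradient of an evidence lower bound (ELBO) on the joint space and discards the component that leaves the marginal unchanged. Its main instance represents the Student-$t$ by a Normal–Wishart distribution.

We study the following question: *which posterior does the QBLR return when data are plentiful?*

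Existing variational Bernstein–von Mises theorems [Wang and Blei, 2019, Katsevich and Rigollet, 2024] describe optimizers of an ELBO. They do not answer the question, because the QBLR need not stop at a critical point of its objective. The projection removes one of the stationarity equations, and the path taken by the algorithm supplies the missing condition.

The removed equation is the one that sets the temperature to one. With fixed degrees of freedom, horizontal steps conserve the entropy of the joint distribution, so the distribution heats up as the data compress it. When the degrees of freedom also move, the horizontal constraint is non-integrable and the final temperature depends on the whole trajectory.

We follow this trajectory from initialization to convergence. We determine its limit (Theorem 1), the time window in which it agrees with the posterior (Theorem 2), and its dependence on the data schedule (Theorem 3). Theorems 4 and 5 treat two natural variants. Proofs of the theorems are in the appendices.

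## 2 Background and problem setup

### 2.1 The quotient Bayesian learning rule

Let $q_\lambda(z,S)$ be a regular minimal exponential family with log-partition function $A$ and Fisher metric $F=\nabla^2A$. Let $\pi$ send $\lambda$ to the marginal law of $z$. The *vertical* space is $\ker D\pi(\lambda)$, and the *horizontal* space $\mathcal H_\lambda$ is its $F$-orthogonal complement.

Given a lifted prior $q_{\lambda_0}$ and a log-likelihood $Nf_N(z)$, the objective in Lukashchuk et al. [2025, Eq. (15)] is

$$\mathcal L(\lambda)=\mathcal E(\lambda)-\mathrm{KL}(q_\lambda\,\|\,q_{\lambda_0}),\qquad \mathcal E(\lambda)=N\,\mathbb E_{q_\lambda}[f_N(z)].\tag{1}$$

Their Algorithm 1 is the Euler scheme for

$$\dot\lambda=\mathrm{Proj}_{\mathcal H_\lambda}\big(F^{-1}\nabla\mathcal L\big),\qquad\lambda(0)=\lambda_0,\tag{2}$$

stopped when the right-hand side is below a tolerance. We study the flow (2), along which $\mathcal L$ is nondecreasing. When the flow converges, its limit is also the limit of the algorithm's output as first the step size and then the tolerance tend to zero.

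We differentiate (1) directly. We use neither the theorems nor the coordinate gradient formulas of that paper.

### 2.2 Student-$t$ via the Normal–Wishart lift

The lift is $S\sim\mathcal W_d(\nu,\Psi)$ and $z\mid S\sim\mathcal N(\mu,(\kappa S)^{-1})$. Put

$$P=\nu\Psi,\qquad\rho=(\det P)^{1/d},\qquad U=P/\rho,\qquad K=\kappa P.$$

The marginal of $z$ depends only on $(\mu,K,\nu)$. It is a Student-$t$ with $\nu-d+1$ degrees of freedom and covariance

$$\Sigma=\frac{\nu}{\nu-d-1}K^{-1}.$$

The prior has parameters $(\mu_0,\kappa_0,\Psi_0,\nu_0)$. We assume $\nu_0>d+2$, so that its marginal has a finite third moment.

**Assumption 1** (Regular concave likelihood). *For all large $N$, the function $f_N$ is concave and $C^2$, and the following hold with constants independent of $N$.*

*(i) The Hessian $\nabla^2f_N$ is bounded and Lipschitz.*

*(ii) For each ball there is $c>0$ such that $\nabla^2f_N\preceq-cI$ on that ball.*

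*(iii) The function $f_N$ has a maximizer $m_N$ with $|m_N-m|\le N^{-1/2+o(1)}$, and $H_N:=-\nabla^2f_N(m_N)\to H$.*

The assumption holds almost surely for well-specified logistic regression and for Gaussian linear regression with known noise, when the covariates are i.i.d. and bounded with nonsingular second moment. The rate in (iii) follows from the law of the iterated logarithm. The exact posterior is then asymptotically $\mathcal N(m_N,(NH)^{-1})$.

Throughout, $d$ is fixed and $N\to\infty$. We write $a\asymp b$ if $a/b$ lies between positive constants, and $a\sim b$ if $a/b\to1$.

## 3 Temperature and holonomy

The effect of the projection is easiest to see when the fibres of $\pi$ are rays. Let $\mathbb H=A-\lambda^\top\nabla A$ be the entropy relative to the base measure.

**Proposition 1** (Horizontal steps conserve entropy). *Suppose $\ker D\pi(\lambda)=\operatorname{span}\{\lambda\}$. Then (2) conserves $\mathbb H$. Its rest points are exactly the critical points of the objectives $\mathcal L+(\tau-1)\mathbb H$ with $\tau\in\mathbb R$.*

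*Proof.* We have $F^{-1}\nabla\mathbb H=-\lambda$, so the natural gradient of $\mathbb H$ spans the vertical space. Both claims follow. $\square$

The multiplier $\tau$ is the weight of the entropy, which is the temperature of the BLR. Proposition 1 applies to the Normal–Wishart family with $\nu$ frozen. Letting $\nu$ vary leaves the vertical direction unchanged, so $\tau$ remains well defined.

To write out the flow, set

$$W=\Psi_0^{-1}+\kappa_0(\mu-\mu_0)(\mu-\mu_0)^\top,\qquad g(\nu)=\frac14\sum_{j=0}^{d-1}\psi'\Big(\frac{\nu-j}2\Big)-\frac d{2\nu},$$

where $\psi$ is the digamma function. Represent the marginal as $z=\mu+wK^{-1/2}\zeta$. Here $\zeta$ is standard normal, and $\nu/w^2$ is an independent chi-squared variable with $\nu-d+1$ degrees of freedom. Define

$$\bar H=-\frac{\mathbb E[w^2\nabla^2f_N(z)]}{\mathbb E[w^2]},\qquad y=\frac Nd\operatorname{tr}(\bar H\Sigma),\qquad x=\frac1d\operatorname{tr}(WP),\qquad\varepsilon=\frac{\kappa_0}\kappa.$$

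The scalar $y$ measures variance inflation. A calibrated approximation has $y\approx1$.

**Proposition 2** (The Normal–Wishart flow). *The flow (2) is*

$$\dot\mu=NK^{-1}\mathbb E[\nabla f_N(z)]-\varepsilon(\mu-\mu_0),\tag{3a}$$

$$\dot\kappa/\kappa=y+\varepsilon-\tau,\tag{3b}$$

$$\dot P=\frac{N\bar H}{\kappa(\nu-d-1)}+\frac{\nu_0P-PWP}{\nu}+(\tau-1)P,\tag{3c}$$

$$\dot\nu=\partial_\nu\mathcal E/g(\nu)-(\nu-\nu_0),\tag{3d}$$

*with temperature*

$$\tau=\frac{x+\nu-\nu_0+\varepsilon}{\nu+1}.\tag{4}$$

*A curve is horizontal if and only if*

$$\mathrm d\log\kappa=\nu\,\mathrm d\log\rho.\tag{5}$$

*The derivative of $\mathcal L$ in the vertical direction $(\dot\kappa,\dot P)=(-\kappa,P)$ is $-\frac d2(\nu+1)(\tau-1)$.*

The last statement corrects the assertion in Lukashchuk et al. [2025, Section 4] that $\mathcal L$ is constant along fibres. It is stationary along a fibre only where $\tau=1$.

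By (5), the change in $\log\rho$ is the integral of $\mathrm d\log(\kappa\rho)/(1+\nu)$ along the path of the marginal. This one-form is not closed. Two paths to the same Student-$t$ can therefore end at different temperatures.

## 4 The large-sample behaviour of the rule

Let $W_*$ be the value of $W$ at $\mu=m$, and put

$$\chi(\nu)=\frac{d(d+1)}{4\nu(\nu-d-1)g(\nu)}.$$

The expansion $\psi'(t)=t^{-1}+\frac12t^{-2}+O(t^{-3})$ gives $g(\nu)=\frac{d(d+1)}{4\nu^2}+O(\nu^{-3})$ and $\chi(\nu)=1+O(1/\nu)$.

**Theorem 1** (The limit of the rule). *Under Assumption 1, for all large $N$ the flow (2) exists for all time and converges. Its limit satisfies*

$$\sqrt N(\mu-m_N)\to0,\qquad\nu\sim2\tau,\qquad\frac{N\Sigma}{\tau}\to\frac{d\,W_*}{\operatorname{tr}(HW_*)},\tag{6}$$

*and $\tau\asymp(\log N)^{1/4}$. If $f_N$ is quadratic, then*

$$\tau^4\sim\frac{\nu_0}2\,\gamma^2\det(\Psi_0W_*)^{2/d}\log N,\qquad\log\gamma=\int_{\nu_0}^\infty\Big(\frac1{\chi(\nu)}-1\Big)\frac{\mathrm d\nu}{2\nu}.\tag{7}$$

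The mean is therefore efficient, while the covariance is wrong in both size and shape. Its shape is that of the prior after a rank-one update, and the Fisher information $H$ enters only through one scalar.

The rule does find the right answer on its way to this limit.

**Theorem 2** (A transient Bernstein–von Mises theorem). *Under Assumption 1, let $\Delta_N(t)$ be the total variation distance between the marginal of the flow at time $t$ and the exact posterior.*

*(i) If $t_N\to\infty$ and $t_N-\frac12\log\log N\to-\infty$, then $\Delta_N(t_N)\to0$.*

*(ii) If $t_N-\frac12\log\log N\to+\infty$, then $\Delta_N(t_N)\to1$.*

The exponents have a short explanation, which Appendix B makes rigorous. During a fast initial compression, $\nu$ grows to about $2\log N$, and (5) forces $\rho$ up to order $\sqrt{\log N}$. Afterwards $\rho$ hardly moves, while $\nu$ decays like $e^{-t}$. The temperature $\tau\approx1+x/\nu$ stays near one until $\nu$ falls to order $\sqrt{\log N}$. The decay stops when $\nu\approx2\tau$, which gives $2\tau^2\approx x\asymp\sqrt{\log N}$.

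Now suppose the data arrive in stages. Fix $0<a_1<\dots<a_J=1$. At stage $i$, run the flow to convergence on the first $\lfloor N^{a_i}\rfloor$ observations, starting from the previous limit. The first stage starts at $\lambda_0$, and every stage uses the original prior. The final objective is then the same for every schedule.

**Theorem 3** (The temperature records the schedule). *Under Assumption 1, the output of stage $J$ satisfies (6), with*

$$\tau\asymp(\log N)^{1-(3/4)^J}.$$

The exponents are $\frac14,\frac7{16},\frac{37}{64},\dots$. Each additional warm start increases the variance by an unbounded factor, although the prior, the data and the final objective are unchanged.

## 5 Two variants of the rule

One might try to avoid holonomy by freezing $\nu$, which makes (5) integrable. This makes the inflation larger.

**Theorem 4** (Fixed degrees of freedom). *Under Assumption 1, run (2) in the subfamily $\nu=\nu_0$. The trajectory is relatively compact, and all its limit points satisfy $\tau\asymp N\|\Sigma\|\asymp N^{1/(\nu_0+2)}$.*

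One might instead drop the projection and maximize $\mathcal L$. This restores $\tau=1$, but the shape is still constrained at every sample size.

**Theorem 5** (The prior fixes the shape). *Let the log-likelihood be concave and $C^2$ with bounded Hessian. Consider either a critical point of $\mathcal L$ with $\nu>d+1$, or a rest point of the flow with $\nu$ frozen at $\nu_0$. Then*

$$\Sigma\propto W^{1/2}(I+E)^{-1}W^{1/2}\qquad\text{for some }E\succeq0\text{ with }\operatorname{tr}E<d/\nu_0<1.$$

In particular, the condition number of $\Sigma$ relative to $W$ is below two, however anisotropic the likelihood is. Table 1 collects the results.

| Method | Temperature | Covariance shape |
|---|---|---|
| Exact posterior | $1$ | $H^{-1}$ |
| QBLR | $\asymp(\log N)^{1/4}$ | $W_*$ |
| QBLR in $J$ stages | $\asymp(\log N)^{1-(3/4)^J}$ | $W_*$ |
| QBLR with $\nu$ frozen | $\asymp N^{1/(\nu_0+2)}$ | within a factor $1+d/\nu_0$ of $W$ |
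| Critical points of $\mathcal L$ | $1$ | within a factor $1+d/\nu_0$ of $W$ |

**Table 1:** Large-sample output of the Normal–Wishart rule and its variants.

## 6 Discussion

**What to change.** Both defects come from the dependence of (1) on the representative in the fibre. The marginal ELBO has no such dependence. Its natural gradient is automatically horizontal, so the rest points of the projected flow are its true critical points. Projection cannot substitute for this choice of objective.

**Relation to earlier work.** Joint-space bounds such as (1) go back to Agakov and Barber [2004], and Lin et al. [2019] use one for Student-$t$ natural gradients. Ay et al. [2025] give a condition under which passing from the evidence to its lower bound preserves the natural gradient. Margossian and Saul [2025] show that marginal variational inference recovers the correlations of elliptical targets, in contrast with Theorem 5. Sklaviadis et al. [2026] obtain heavy-tailed BLR updates by changing the divergence. To our knowledge, none of these works analyzes the limit of (2).

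**Sources of the method.** Dinh et al. [2009] study horizontal gradient flows and show that they need not converge, so convergence in Theorem 1 requires proof. Bindoff [2026] examines holonomy in hierarchical MCMC, where the connection turns out to be flat. Reading (5) as an adiabatic constraint follows Carathéodory [1909]. The last step of our main proof uses the standard Lyapunov technique for singular perturbations [Khalil, 2002, Chap. 11].

**Limitations.** We treat exact gradients, vanishing step sizes and fixed dimension. Since $\log\log N$ grows very slowly, Theorem 2 is not a practical stopping rule. Only Theorem 5 gives a finite-sample bound. We report no experiments and draw no conclusion about particular stochastic implementations.

## 7 Conclusions

Horizontal projection makes the temperature of the Normal–Wishart QBLR depend on its optimization path. For regular concave likelihoods, the rule passes through the exact posterior and settles at a temperature of order $(\log N)^{1/4}$, with a covariance shape inherited from the prior. How minibatch noise moves the rule among its rest points remains open.

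# A The flow and its a priori bounds

## A.1 Proof of Proposition 2

The Wishart log-density is

$$\tfrac{\nu-d-1}2\log\det S-\tfrac\nu2\operatorname{tr}(P^{-1}S)-\tfrac\nu2\log\det P+\tfrac{\nu d}2\log\tfrac\nu2-\log\Gamma_d(\tfrac\nu2).$$

Taking its expected Hessian and adding the conditional Gaussian contribution gives

$$F=\mathrm d\mu^\top K\,\mathrm d\mu+\tfrac d2(\mathrm d\log\kappa)^2+\tfrac\nu2\operatorname{tr}\big[(P^{-1}\mathrm dP)^2\big]+g(\nu)\,\mathrm d\nu^2.\tag{8}$$

We have $\mathbb E[S]=P$ and $\mathbb E[\log\det S]=\log\det P+\sum_{j<d}\psi(\frac{\nu-j}2)-d\log\frac\nu2$. Hence

$$\mathcal L=\mathcal E-\tfrac12\operatorname{tr}(WP)+\tfrac{\nu_0}2\log\det P-\tfrac d2(\varepsilon+\log\kappa)-h(\nu),\qquad h'=(\nu-\nu_0)g.\tag{9}$$

Price's Gaussian identity $\nabla_{\rm Cov}\mathbb E[f]=\frac12\mathbb E[\nabla^2f]$, applied conditionally on $w$, gives $\nabla_{K^{-1}}\mathcal E=-\frac N2\mathbb E[w^2]\bar H$. By (8) and (9), the unprojected natural gradient is therefore (3) with $\tau$ replaced by $1$.

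The vertical direction is $(\dot\kappa,\dot P)=(-\kappa,P)$. By (8), orthogonality to it is (5). Projection adds a multiple $\tau-1$ of this direction, and (5) requires

$$y+\varepsilon-\tau=y+\nu_0-x+\nu(\tau-1).$$

This is (4). Finally, the vertical derivative of (9) is $-\frac d2(x-\nu_0+\varepsilon-1)=-\frac d2(\nu+1)(\tau-1)$. $\square$

Since (8) is block diagonal, the flow with $\nu$ frozen is (3a)–(3c) with $\nu=\nu_0$.

## A.2 Estimates along a trajectory

**Setting and notation.** Affine changes of $z$ preserve the family, the metric and the fibres. We therefore normalize $m_N=0$, $H_N=I$ and $f_N(0)=0$, and write $f=f_N$. The prior parameters now depend on $N$, but they converge. Put $L=\log N$. Constants $c,C>0$ are independent of $N$ and $t$, and $o(1)$ terms are uniform on the stated time intervals.

**Definition 1** (Admissible start). *Let $0<\alpha\le1$ and $0\le\beta<1$. A sequence of initial states is $(\alpha,\beta)$-admissible if $\mu$ and $U$ are bounded and*

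$$c\le\kappa=N^{1-\alpha+o(1)},\qquad\kappa|\mu|^2\le N^{o(1)},\qquad\nu_0\le\nu\asymp L^\beta,\qquad\rho\asymp L^{2\beta}.$$

The prior is $(1,0)$-admissible.

**Lemma 1** (Monotonicity in $\nu$). *If $\phi$ is convex and integrable, then $\mathbb E[\phi(z)]$ is nonincreasing in $\nu$ at fixed $(\mu,K)$.*

*Proof.* Let $\nu'<\nu$, $n=\nu-d+1$ and $n'=\nu'-d+1$. By the beta–gamma identity, $w_{\nu'}$ has the law of $Rw_\nu$, where $R=(\nu'/(\nu B))^{1/2}$ and $B\sim\mathrm{Beta}(\frac{n'}2,\frac{n-n'}2)$ is independent of $w_\nu$. Jensen's inequality gives $\mathbb E[R]\ge(\nu'n/(\nu n'))^{1/2}\ge1$.

The function $w\mapsto\mathbb E_\zeta[\phi(\mu+wK^{-1/2}\zeta)]$ is convex and even, hence nondecreasing for $w\ge0$. Applying Jensen's inequality in $R$ finishes the proof. $\square$

**Lemma 2** (A priori bounds). *From an admissible start, with $\nu$ free or frozen, the following hold while the flow exists.*

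*(i) We have $\nu\ge\nu_0$ and $|\mu|+\|\Sigma\|\le C$, and the eigenvalues of $\bar H,W,U$ lie in $[c,C]$. Consequently $x\asymp\rho$ and $y\asymp N\|\Sigma\|\asymp N/(\kappa\rho)$.*

*(ii) We have $\bar H=I+O(|\mu|+\|\Sigma\|^{1/2})$ and $\partial_\nu\mathcal E/g=2\bar\chi y$, where $0\le\bar\chi=\chi(\nu)+O(\|\Sigma\|^{1/2})$.*

*(iii) The quantity $\Phi=-f(\mu)\asymp|\mu|^2$ satisfies*

$$\dot\Phi\le-c_1y\Phi+Cy(\|\Sigma\|+\rho/N)^2\tag{10}$$

*for some $c_1>0$. Where $\mu\to0$, $\Sigma\to0$, $U\to I$ and $\nu\to\infty$, one may take $c_1=8/5$.*

*Proof.* (i) Lemma 1 gives $\partial_\nu\mathcal E\ge0$, so (3d) preserves $\nu\ge\nu_0$. It follows that $\mathbb E[w^3]\le C$. Also $\mathbb E[w]\ge1$ by Jensen's inequality.

Monotonicity of $\mathcal L$ gives $\mathcal E\ge\mathcal L(\lambda(0))\ge-CN$. Concavity and Assumption 1(ii) give $f(z)\le C-c|z|$. Thus $\mathbb E|z|\le C$, which bounds $\mu$, $\Sigma$ and $W$.

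Under the law tilted by $w^2$, the variable $|z|$ also has bounded mean. It therefore lies in a fixed ball with probability at least $\frac12$, and $cI\preceq\bar H\preceq CI$.

Let $p_+$ and $p_-$ be the extreme eigenvalues of $P$. By (3c), the upper right derivative of $\log(p_+/p_-)$ is at most

$$\frac N{\kappa(\nu-d-1)}\Big(\frac C{p_+}-\frac c{p_-}\Big)-\frac{cp_+-Cp_-}\nu.$$

This is negative when $p_+/p_->C/c$, which bounds $U$ and $U^{-1}$.

(ii) The Lipschitz condition gives $\bar H=-\nabla^2f(\mu)+O(\|\Sigma\|^{1/2})$. Split $f$ into its quadratic Taylor polynomial at the current $\mu$ and a remainder $r$. By the formula for $\Sigma$, the polynomial contributes $-2\chi(\nu)\frac Nd\operatorname{tr}(\nabla^2f(\mu)\Sigma)$ to $\partial_\nu\mathcal E/g$.

Both functions $C|z-\mu|^3\pm r(z)$ are convex. Lemma 1 therefore gives

$$|\partial_\nu\mathbb E[r]|\le C\|\Sigma\|^{3/2}\,|\partial_\nu\mathbb E[w^3]|\le C\|\Sigma\|^{3/2}\nu^{-2}.$$

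The last step differentiates $\mathbb E[w^3]=(\frac\nu2)^{3/2}\Gamma(\frac{n-3}2)/\Gamma(\frac n2)$, where $n=\nu-d+1$. Since $g\asymp\nu^{-2}$ and $y\asymp N\|\Sigma\|$, the claim follows.

(iii) Equation (3a) reads $\dot\mu=NK^{-1}(\nabla f(\mu)+e)$ with $|e|\le C(\|\Sigma\|+\rho/N)$. Young's inequality gives

$$\dot\Phi\le-\tfrac78N\,\nabla f(\mu)^\top K^{-1}\nabla f(\mu)+Cy|e|^2.$$

In general $NK^{-1}\succeq cyI$ and $|\nabla f(\mu)|^2\asymp\Phi$. In the stated regime, $NK^{-1}=y(I+o(1))$ and $|\nabla f(\mu)|^2=(2+o(1))\Phi$. $\square$

# B Analysis of one run

**Proposition 3** (One run of the rule). *From an $(\alpha,\beta)$-admissible start, the flow (3) converges for all large $N$. Its limit satisfies (6), together with*

$$\tau\asymp L^\theta,\qquad\rho\asymp L^{2\theta},\qquad\kappa=N^{1-o(1)},\qquad\text{where }\theta=\frac{1+3\beta}4<1.$$

*Proof.* For each $N$, the estimates below keep the state in a compact subset of the domain, so they also prove global existence. Initial values carry the subscript "in".

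**Step 1. Compression.** Consider the maximal initial interval $[0,t_1]$ on which $y\ge L^5$ and $\rho\le L^2$. It is nontrivial because $y_{\rm in}=N^{\alpha+o(1)}$ and $\beta<1$.

On this interval $\varepsilon\asymp y\rho/N$ and $0<\tau\le C(1+\rho+\varepsilon)$. Thus $\dot\kappa/\kappa=y(1+O(L^{-3}))$. Both $\kappa$ and $\rho$ increase, and we can use $s=\log(\kappa/\kappa_{\rm in})\le CL$ as a clock.

Lemma 2(ii) gives $\mathrm d\nu/\mathrm ds\le C$, so $\nu\le CL$. Since $\|\Sigma\|\le Ce^{-s}$, it then gives

$$\frac{\mathrm d\nu}{\mathrm ds}=2\chi(\nu)+O(e^{-s/2}+L^{-3}).\tag{11}$$

The function $\chi$ is bounded above and away from zero on $[\nu_0,\infty)$, so $\nu\asymp\nu_{\rm in}+s$. Substituting $\chi=1+O(1/\nu)$ into (11) yields $\nu=\nu_{\rm in}+2s+O(\log(2+s))$. By (5),

$$\log\frac\rho{\rho_{\rm in}}=\int_0^s\frac{\mathrm ds'}{\nu}=\frac12\log\Big(1+\frac{2s}{\nu_{\rm in}}\Big)+O(1).\tag{12}$$

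Hence $\rho\le CL^{2\theta}=o(L^2)$, and the interval ends with $y=L^5$. The values at $t_1$ satisfy

$$s_1\sim\alpha L,\qquad\nu_1\sim2\alpha L,\qquad\rho_1\asymp L^{2\theta},\qquad\kappa_1=N^{1-o(1)}.$$

Since $y\ge cL^5e^{s_1-s}$, the duration is $t_1=O(L^{-5})$.

**Step 2. Mean and shape after compression.** On $[0,t_1]$ we have $\|\Sigma\|+\rho/N\le C/\kappa$. Inequality (10) gives $\Phi\le Ce^{-cs}$. Therefore $\bar H=I+o(1)$ for $s\ge s_-:=L/(\log L)^2$.

The last two terms of (3c) are $O(L^4)$, so they integrate to $o(1)$. For $s\ge s_-$ it follows that

$$P(s)=P(s_-)+p(s)(I+o(1))+o(1)$$

with a scalar $p(s)\ge0$. For $s\ge s_+:=L/\log L$, equation (12) gives $\rho(s)/\rho(s_-)\to\infty$. Hence $U=I+o(1)$ for these $s$.

Now (10) gives $\frac{\mathrm d}{\mathrm ds}(\kappa\Phi)\le\kappa\Phi+Ce^{-s}$ throughout, and $\frac{\mathrm d}{\mathrm ds}(\kappa\Phi)\le-\frac12\kappa\Phi+Ce^{-s}$ for $s\ge s_+$. Since $s_+=o(L)$,

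$$U(t_1)=I+o(1),\qquad N\Phi(t_1)\le N^{-\alpha/2+o(1)}.\tag{13}$$

**Step 3. The scale $\rho$ stops moving.** Let $t_2=(1-\theta/2)\log L$. Since $\dot\nu\ge-\nu$, we have $\nu\ge cL^{\theta/2}$ on $[t_1,t_2]$. Put $k=\kappa\rho_1/N$. Equation (3b) becomes

$$\dot k=b+\frac{\kappa_0\rho_1}N-\tau k,\qquad b:=ky=\frac{\rho_1}\rho\cdot\frac\nu{\nu-d-1}\cdot\frac{\operatorname{tr}(\bar HU^{-1})}d.\tag{14}$$

Work on the maximal subinterval starting at $t_1$ on which $\frac12\le\rho/\rho_1\le2$ and $k\ge L^{-6}$. There $b\asymp1$, $\varepsilon\le N^{-1+o(1)}$, and

$$\tau=(1+x/\nu)(1+O(1/\nu))\in[\tfrac12,CL^{3\theta/2}].\tag{15}$$

Since $k(t_1)\asymp L^{-5}$, comparison in (14) gives

$$cL^{-5}\le k\le C,\qquad\text{and}\qquad k\ge cL^{-3\theta/2}\ \text{ for }t\ge1.\tag{16}$$

In particular $\|\Sigma\|\le N^{-1+o(1)}$. By (10) and (13), $N\Phi\le N^{-c}$. Hence $\bar H=I+O(N^{-c})$, $\bar\chi=\chi(\nu)+O(N^{-c})$ and $W=W_*+o(1)$.

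Integrating (5) by parts gives

$$\log\frac\rho{\rho_1}=\Big[\frac{\log k}\nu\Big]_{t_1}^t+\int_{t_1}^t\frac{\dot\nu\log k}{\nu^2}\,\mathrm dt'.$$

We have $|\log k|\le C\log L$ and $|\dot\nu|\le\dot\nu+2\nu$. The right-hand side is therefore $O(\eta)$, where $\eta=L^{-\theta/2}(\log L)^2$. Together with (16), this shows that the subinterval is all of $[t_1,t_2]$, and that $\rho=\rho_1(1+O(\eta))$ there.

**Step 4. Relaxation of $\nu$ and of the shape.** Define

$$\tilde\nu=\int_{\nu_0}^\nu\frac{\mathrm d\nu'}{\chi(\nu')}-2\log k=\nu(1+O(\eta)).$$

In the derivative of $\tilde\nu$ the terms in $y$ cancel up to $o(1)$, leaving $2\tau-(\nu-\nu_0)/\chi+o(1)$. By (15),

$$\tfrac{\mathrm d}{\mathrm dt}\tilde\nu^2=4x(1+O(\eta))-2\tilde\nu^2(1+O(\eta)).$$

Since $\eta t_2\to0$,

$$\nu(t)^2=(1+o(1))\Big(\nu_1^2e^{-2t}+4\int_{t_1}^te^{-2(t-t')}x(t')\,\mathrm dt'\Big).\tag{17}$$

Put $\varphi(U)=\operatorname{tr}(W_*U)/d$ and $G(U)=\varphi(U)U-UW_*U$. Equation (3c) gives

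$$\dot U=\frac y\nu\Big(\frac{d\,\bar H}{\operatorname{tr}(\bar HU^{-1})}-U\Big)+\frac\rho\nu\big(G(U)+o(1)\big).\tag{18}$$

On $\{\det U=1\}$, the function $\varphi$ has a unique minimizer $U_*=\omega W_*^{-1}$, with value $\omega=(\det W_*)^{1/d}$. Its derivative along $G$ is $\varphi^2-\operatorname{tr}[(W_*U)^2]/d$, which is negative except at $U_*$.

For $t\ge1$, (16) gives $y/\rho=o(1)$. In the clock $\int\rho/\nu\,\mathrm dt$, equation (18) is thus an $o(1)$ perturbation of the flow of $G$ on a fixed compact set. For each $\epsilon>0$ and large $N$, the trajectory enters $\{\varphi\le\omega+\epsilon\}$ within bounded clock time and stays there.

For $t\ge(1-\theta)\log L$, equation (17) gives $\rho/\nu\ge cL^\theta$. Hence $U=U_*+o(1)$ and $x\sim\omega\rho_1$ on $[(1-\theta)\log L+1,t_2]$. The length of this interval tends to infinity.

Set $\delta=(\omega\rho_1/2)^{-1/2}\asymp L^{-\theta}$. On $[t_2-1,t_2]$, equations (17) and (15) give $\delta\nu\to2$ and $\delta\tau\to1$. Also $b\to b_*:=\operatorname{tr}(U_*^{-1})/d$. Solving (14) on this interval gives $k(t_2)/\delta\to b_*$.

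**Step 5. Convergence.** It remains to exclude further holonomy over infinite time. Use the coordinates

$$\hat\mu=\sqrt N\mu,\qquad U,\qquad\hat k=k/\delta,\qquad\hat\nu=\delta\nu,\qquad\hat\rho=\rho/\rho_1.$$

At $t_2$ they equal $(0,U_*,b_*,2,1)+o(1)$. Put $\hat y=\operatorname{tr}(U^{-1})/(d\hat\rho\hat k)$. In a fixed neighbourhood of that point, (3) and (5) take the form

$$\begin{aligned}
\delta\,\dot{\hat\mu}&=-(\hat k\hat\rho)^{-1}U^{-1}\hat\mu+o(1),&\qquad\delta\,\dot U&=\frac{2\hat\rho}{\omega\hat\nu}G(U)+o(1),\\
\delta\,\tfrac{\mathrm d}{\mathrm dt}\log\hat k&=\hat y-\frac{2\hat\rho\,\varphi(U)}{\omega\hat\nu}+o(1),&\dot{\hat\nu}&=2\hat y-\hat\nu+o(1),
\end{aligned}\tag{19}$$

with the exact relation

$$\tfrac{\mathrm d}{\mathrm dt}\log\hat\rho=\hat\nu^{-1}\,\delta\,\tfrac{\mathrm d}{\mathrm dt}\log\hat k.\tag{20}$$

The errors in (19) are functions of the state that tend to zero in $C^1$. For $f=-|z|^2/2$ this follows by substitution, using $\chi'(\nu)=O(\nu^{-2})$ and $\sqrt N\varepsilon=N^{-1/2+o(1)}$.

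For general $f$, the objective has the additional term $N^{-1/2}\int r_N(v)q(v)\,\mathrm dv$. Here $|r_N(v)|\le C|v|^3$, the function $r_N$ does not depend on the state, and $q$ is the density of $\sqrt Nz$. This is a Student density whose covariance and degrees of freedom are of order $1/\delta$. The first two coordinate derivatives of $\log q$ are bounded by $\delta^{-C}(1+|v|^2)$, so the additional term is $O(N^{-1/2}\delta^{-C})$ in $C^2$. By (8), the inverse metric and the projector are $O(\delta^{-C})$ in $C^1$. The contribution to (19) is therefore $o(1)$ in $C^1$.

Call $X=(\hat\mu,U,\log\hat k)$ the fast variables, using a chart for $U$. At the limiting point, the $X$-Jacobian of their right-hand sides is block triangular. Its diagonal blocks are $-U_*^{-1}/b_*$, $-\mathrm{Id}$ and $-1$. For the middle block, note that the flow of $G$ satisfies $\frac{\mathrm d}{\mathrm dt}U^{-1}=W_*-\varphi(U)U^{-1}$ and that $\varphi$ is stationary at $U_*$. All eigenvalues are negative, so the Jacobian is strictly dissipative in a suitable Euclidean norm.

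The implicit function theorem gives an exact zero $X_N(\hat\nu,\hat\rho)$ of the fast equations, with bounded derivatives. On this zero set, the right-hand side for $\hat\nu$ is $4\hat\rho/\hat\nu-\hat\nu+o(1)$ in $C^1$. It has a zero $\hat\nu_N(\hat\rho)=2\sqrt{\hat\rho}+o(1)$, again with bounded derivative, and its slope in $\hat\nu$ is close to $-2$.

Put $D_1=|X-X_N(\hat\nu,\hat\rho)|$ and $D_2=|\hat\nu-\hat\nu_N(\hat\rho)|$. By (20), $|\dot{\hat\rho}|\le CD_1$. In a small fixed neighbourhood, the upper right derivatives therefore satisfy

$$\dot D_1\le-\frac c\delta D_1+C(D_1+D_2),\qquad\dot D_2\le-D_2+CD_1.$$

For $Z=D_1+2CD_2$ and large $N$, this gives

$$\dot Z\le-\frac c{2\delta}D_1-CD_2.$$

Thus $Z$ decays exponentially from $Z(t_2)=o(1)$, and the total variation of $\hat\rho$ is $O(\delta Z(t_2))$. The trajectory never leaves the neighbourhood. It converges, and its rescaled coordinates stay within $o(1)$ of their values at $t_2$.

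At the limit, (3b) gives $\tau=y+\varepsilon\sim1/\delta$, that is,

$$\tau^2\sim\omega\rho_1/2.\tag{21}$$

Also $\nu\sim2/\delta$, $\hat\mu\to0$ and $N\Sigma/y\to dU_*^{-1}/\operatorname{tr}(U_*^{-1})$. Undoing the affine normalization gives (6). $\square$

# C Proofs of the theorems

**Proof of Theorem 1.** Apply Proposition 3 with $(\alpha,\beta)=(1,0)$. For quadratic $f$ we have $\bar\chi=\chi$ exactly, so the term $e^{-s/2}$ in (11) is absent. On $[0,t_1]$, equation (5) becomes

$$\mathrm d\log\rho=(1+O(L^{-3}))\frac{\mathrm d\nu}{2\nu\chi(\nu)}.$$

Hence $\rho_1\sim\rho_{\rm in}\gamma(2L/\nu_0)^{1/2}$. Since $\omega\rho_{\rm in}\to\nu_0\det(\Psi_0W_*)^{1/d}$, equation (21) gives (7). $\square$

**Proof of Theorem 2.** The posterior law of $\sqrt Nz$ tends to $\mathcal N(0,I)$ in total variation. Indeed, $Nf(v/\sqrt N)\to-|v|^2/2$, this function is at most $C-c|v|$, and the prior density is bounded, positive and continuous. Dominated convergence applies.

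(i) On $[t_1,t_N]$ we have $\nu\ge cLe^{-t}$ and $\rho\asymp\sqrt L$. Thus $x/\nu=o(1)$ and $\int\rho/\nu\,\mathrm dt=o(1)$. By (3b), (5) and Step 3,

$$\int\frac y\nu\,\mathrm dt=\log\frac\rho{\rho_1}+\int\frac{\tau-\varepsilon}\nu\,\mathrm dt=o(1).$$

Equations (13) and (18) give $U=I+o(1)$. Then (14) reads $\dot k=1+o(1)-(1+o(1))k$, so $k(t_N)\to1$. Therefore $N\Sigma\to I$, $\sqrt N\mu\to0$ and $\nu\to\infty$. Scheffé's lemma gives the claim.

(ii) If $t_N\le t_2$, then (17) gives $\nu=o(\sqrt L)$ on $[t_N-1,t_N]$. Hence $\tau\to\infty$ there, and (14) gives $k(t_N)\to0$, so $y\to\infty$. If $t_N\ge t_2$, Step 5 gives $y\to\infty$ directly. In both cases all eigenvalues of $N\Sigma$ diverge, so the law of $\sqrt Nz$ assigns vanishing mass to every fixed ball. $\square$

**Proof of Theorem 3.** Suppose stage $i$ ends with exponent $\theta_i$. By Proposition 3 and Assumption 1(iii), its limit is a $(1-a_i/a_{i+1},\theta_i)$-admissible start for stage $i+1$. Hence $\theta_{i+1}=(1+3\theta_i)/4$ with $\theta_1=\frac14$. The solution is $\theta_J=1-(3/4)^J$. $\square$

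**Proof of Theorem 4.** For fixed $\nu$, the superlevel sets of (9) are compact. By LaSalle's invariance principle, all limit points are rest points. Integrating (5) gives $\kappa\asymp\rho^{\nu_0}$.

At a rest point, (3b) and (4) give $x=(\nu_0+1)y+\nu_0\varepsilon$. By Lemma 2(i), this means $\rho\asymp N\rho^{-\nu_0-1}+\rho^{-\nu_0}$. Therefore $\rho\asymp N^{1/(\nu_0+2)}$, and $\tau\asymp y\asymp\rho$. $\square$

**Proof of Theorem 5.** By Proposition 2, a critical point of $\mathcal L$ is a rest point with $\tau=1$. In both cases of the theorem we therefore have $\nu_0+\nu(\tau-1)=\nu_0\tau$. Setting (3c) to zero gives

$$P^{1/2}WP^{1/2}=\nu_0\tau I+N\Sigma^{1/2}\bar H\Sigma^{1/2}.$$

The last matrix is positive semidefinite by concavity. By (3b), its trace is $dy=d(\tau-\varepsilon)<d\tau$, and in particular $\tau>0$.

The matrix $W^{1/2}PW^{1/2}$ is orthogonally similar to the left-hand side. It therefore equals $\nu_0\tau(I+E)$ with $E\succeq0$ and $\operatorname{tr}E<d/\nu_0$. The claim follows from $\Sigma\propto P^{-1}$. $\square$
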